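# What Step Counting Can Express: The Limits of Temporal Operators as Shortcuts in Event-B

Claude

*Autonomous unpublished manuscript*

**Abstract.** The temporal Event-B logic TREBL introduces its temporal operators as abbreviations of formulae that quantify over numbers of steps and over update sets. This article determines how far that method of definition can go. We study first-order logic with the relation "state $y$ is reached from state $x$ in exactly $n$ steps", without quantifiers over sets or sequences of states and without access to the data inside a state. For an $\omega$-regular language $L$, the property "some trace lies in $L$" is definable on finite machines iff the syntactic preorder of $L$ satisfies one inequality. On finitely branching machines the additional condition is that $L$ is $F_\sigma$, and on arbitrary machines that $L$ is open. All three criteria are decidable. If the inequality fails, machines with at most $r$ states require quantifier depth $\log_2 r-O(1)$, even with counting quantifiers and arbitrary arithmetic on step numbers. Up to an additive constant, this depth suffices without any step counting. In particular, EVENTUALLY, UNTIL, existence and progress have no definition of this kind, whereas "exactly once on every trace" has one on finitely branching machines. For finite and for finitely branching machines we also classify all nestings of the TREBL operators over distinct atoms.

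## Introduction

Liveness conditions of an Event-B machine [Abr10] concern its traces, while the logic of Event-B speaks about states. Hoang and Abrial [HA11] gave proof rules for such conditions, and Ferrarotti et al. [FRS+24] studied their completeness. Both works interpret temporal formulae over traces.

Schewe et al. [SFR+26], following work on Abstract State Machines [FS24], propose to keep traces out of the logic. They add a predicate $\mathrm{USet}^*(n,X)$, saying that $X$ is the combined update set of $n$ steps, and a modality $[X]\varphi$ for the effect of $X$. The operators of their logic TREBL are then introduced as shortcuts. They name this as one of the two facts on which their approach rests, and they expect it to carry over to further operators and other methods.

For ALWAYS the proposed definition is correct. For its one-trace version, and dually for EVENTUALLY, it fails on a machine with four states (Example 1.2). One may therefore ask whether the definitions can be repaired, and more generally which conditions on traces can be defined in this way.

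On a single finite word, first-order definability is characterised by the theorems of Schützenberger [Sch65] and McNaughton and Papert [MP71], and with numerical predicates by Barrington et al. [BCST92]. On graphs, first-order logic has been extended both by plain and by regular reachability predicates [Sch10]. Bojańczyk [Boj21] proved a Schützenberger theorem for a logic with separator predicates on graphs of bounded pathwidth. Closest in spirit to step counting is the logic of Chatterjee and Doyen [CD16], which may quantify over a position before quantifying over paths, but keeps UNTIL as a primitive. We know of no earlier characterisation of the regular conditions on paths that can be recovered from the $n$-step relation.

**Rationale and Scope.** A shortcut for a temporal operator should work uniformly for all machines. We therefore allow what the definitions in [SFR+26, §1.5] use: quantifiers over step numbers and update sets, arithmetic on step numbers, and the state formulae to which the operator is applied.

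We do not allow quantifiers over sets or sequences of states, nor the coding of these in the data of a particular machine. Our lower bounds need this restriction. With full set theory one can simply write down the definition of a trace, but then traces are objects of the logic again and the multi-step predicate is not needed.

**Contribution of this Article.** We introduce a decidable algebraic condition on $\omega$-regular languages, called *tolerance*, and prove that it characterises definability on finite machines. Combined with a topological condition, it also characterises definability on finitely branching and on arbitrary machines (Theorem 3.4). The table shows some instances.

| On every trace $\varphi$ holds … | Finite machines | Finitely branching machines | All machines |
|---|---|---|---|
| at most once | definable | definable | definable |
| exactly once | definable | definable | not definable |
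| finitely often | definable | not definable | not definable |
| at least once | not definable | not definable | not definable |
| infinitely often | not definable | not definable | not definable |

The positive part is a Schützenberger-type theorem for arbitrary graphs. Its difficulty is that a formula cannot select one path between two states, so it has to evaluate all of them together.

The negative part is quantitative. For a language that is not tolerant, step counting saves at most an additive constant in quantifier depth over the one-step relation (Theorem 3.5).

Finally, we decide definability on finite and on finitely branching machines for every nesting of the TREBL operators over distinct atoms (Theorem 3.6). Of the five conditions that motivate TREBL, only invariance and persistence are definable on finite machines.

**Organisation of the Article.** Section 1 introduces the logic and tolerance, and gives examples. Section 2 constructs the defining formulae. Section 3 proves the lower bounds and the main theorems, and Section 4 discusses them. Nested operators are treated in Appendix A.

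## 1. The Step-Counting Logic

### 1.1. Machines and Traces

Fix a finite alphabet $A$. Typically its letters are the truth assignments to the state formulae of interest.

A *machine* consists of a non-empty set of states, a relation $\to$ under which every state has a successor, and a labelling $\lambda$ of the states by letters. It is *finitely branching* if every state has finitely many successors. Each such structure is the state graph of an Event-B machine with one variable and one event, with $\to$ and $\lambda$ as constants of its context. Deadlocks can be accommodated as usual by letting a deadlocked state repeat forever.

The *label* of a path $s_0\to\dots\to s_n$ is $\lambda(s_0)\cdots\lambda(s_{n-1})$. The last state is omitted so that labels concatenate. A *trace* is an infinite path, and its label lies in $A^\omega$.

For $L\subseteq A^\omega$, a state satisfies $\mathsf EL$ if some trace starting in it has its label in $L$. The statement that all traces lie in $P$ is the negation of $\mathsf E(A^\omega\setminus P)$, so it suffices to study $\mathsf EL$.

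### 1.2. Formulae

**Definition 1.1.** The *step-counting logic* $\mathrm{SL}$ is first-order logic with variables $x,y,z,\dots$ for states and *counters* $k,m,n,\dots$ ranging over $\mathbb N$. Its atomic formulae are
$$x=y,\qquad \lambda(x)=a,\qquad k+m=n,\qquad x\xrightarrow{n}y,$$
where the last says that there is a path of exactly $n$ steps from $x$ to $y$.

The logic $\mathrm{SL}^+$ adds all relations on $\mathbb N$ as atomic formulae, and the counting quantifiers $\exists^{=n}x$. The *depth* of a formula is the nesting depth of its quantifiers over states. Quantifiers over counters do not contribute.

A property of states is *definable* on a class of machines if a single formula with one free state variable expresses it in all machines of the class. We prove the positive results for $\mathrm{SL}$ and the negative ones for $\mathrm{SL}^+$.

In [SFR+26, §1.4] an update set for one or more steps assigns a value to every state variable, so it amounts to a state. The empty update set stands for the current state. Let $x$ be the current state and $y$ the result of applying $X$. Then $\mathrm{USet}^*(n,X)$ corresponds to $x\xrightarrow{n}y$, the formula $[X]\varphi$ to $\varphi(y)$, and the composition predicate to an equality of resulting states. Under this reading all defining formulae in [SFR+26, §1.5] belong to $\mathrm{SL}$.

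**Example 1.2.** The formula proposed there for $\square^1\varphi$, "on some trace $\varphi$ always holds", becomes
$$\forall n\,\exists y\,\Big(x\xrightarrow{n}y\wedge\varphi(y)\wedge\forall m<n\ \forall z\,\big(x\xrightarrow{m}z\wedge z\xrightarrow{n-m}y\Rightarrow\varphi(z)\big)\Big).$$
Take the transitions $s\to a$, $s\to b$, $a\to t$, $b\to t$ and $t\to t$, and let $\varphi$ fail only in $b$. The trace $s,a,t,t,\dots$ shows that $s$ satisfies $\square^1\varphi$. Yet the formula fails for $n=2$, because $b$ lies on another path from $s$ to $t$.

### 1.3. Tolerant Languages

From now on $L\subseteq A^\omega$ is $\omega$-regular. For $u,v\in A^+$ write $u\preceq v$ if, for all $\alpha,\beta\in A^*$ and $\gamma\in A^+$,
$$\alpha u\beta\gamma^\omega\in L\ \Rightarrow\ \alpha v\beta\gamma^\omega\in L,\tag{I}$$
$$\alpha(u\beta)^\omega\in L\ \Rightarrow\ \alpha(v\beta)^\omega\in L.\tag{II}$$
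This is the *syntactic preorder* of $L$, and it is compatible with concatenation. Write $u\approx v$ if $u\preceq v\preceq u$, and $[u]$ for the class of $u$. The classes form a semigroup, whose induced order we denote by $\le$.

We give $A^\omega$ the product topology and use the following known facts.

- **(F1)** The ordered semigroup $A^+/{\approx}$ is finite and computable from an automaton for $L$. If $u_i\approx v_i$ for all $i$, then $u_0u_1\cdots\in L$ iff $v_0v_1\cdots\in L$ [Arn85, PP04].
- **(F2)** The $\omega$-regular languages are closed under Boolean operations and topological closure. Every non-empty one contains an ultimately periodic word [PP04].
- **(F3)** In a deterministic Muller automaton for $L$, call the set of states of a reachable non-empty closed walk a *loop*. Then $L$ is $G_\delta$ iff every loop containing an accepting loop is accepting. It is $F_\sigma$ iff every loop containing a rejecting loop is rejecting. It is decidable whether $L$ is $F_\sigma$ and whether it is open [Lan69].

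**Definition 1.3.** A *detour pair* is a pair $(u,v)$ of non-empty words of equal length such that
$$uu\approx u,\qquad uv\approx v\approx vu,\qquad v^{m+1}\approx v\ \text{ for some } m\ge1.$$
The language $L$ is *tolerant* if $u\preceq v$ holds for every detour pair.

The sets $\{[w]:|w|=n\}$ are the powers of one element in the finite semigroup of sets of classes. Hence there is $d\ge1$ such that $T=\{[w]:|w|=d\}$ satisfies $TT=T$. So $T$ is a semigroup, consisting of the classes of the words whose length is a positive multiple of $d$ (cf. [BCST92]).

**Lemma 1.4.** *$L$ is tolerant iff $e\le t^n$ holds for all idempotents $e\in T$, all $t\in eTe$ and all $n\ge|T|$. In particular, tolerance is decidable.*

*Proof.* For $n\ge|T|$ the element $g=t^n$ lies on the cycle of the powers of $t$, so $g^{m+1}=g$ for some $m\geq1$. Also $eg=g=ge$. Thus words of length $d$ representing $e$ and $g$ form a detour pair, and tolerance gives $e\le g$.

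Conversely, let $(u,v)$ be a detour pair. Then $e=[u]=[u^d]$ and $g=[v]=[vu^{d-1}]$ lie in $T$. We have $g\in eTe$ and $g=g^{m|T|+1}$, so the condition gives $e\le g$. ∎

The condition is a local and aperiodic relative of the inequality by which Pin characterised the polynomial closure of the group languages [Pin96].

### 1.4. Examples

The conclusions about definability in these examples use Theorem 3.4.

**Example 1.5.** Let $A=\{0,1\}$, where $1$ means that $\varphi$ holds. The complements of the five properties in the table are:

1. at least two $1$s, which is open;
2. not exactly one $1$, which is $F_\sigma$ but not open;
3. infinitely many $1$s, which is not $F_\sigma$;
4. no $1$;
5. finitely many $1$s.

In each case the class of a word is its number of $1$s, counted up to a threshold. The threshold is two in the first two cases and one in the others.

In a detour pair with $u\not\approx v$, the word $u$ therefore contains no $1$, and $v$ reaches the threshold. Replacing $u$ by $v$ preserves membership in the first three languages, so these are tolerant. The last two contain $u^\omega$ but not $v^\omega$, so they are not.

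**Example 1.6.** Let $L$ be given by $\varphi\,\mathcal U\,\psi$. Let $u$ be the letter for $\varphi\wedge\neg\psi$ and $v$ the letter for $\neg\varphi\wedge\neg\psi$. Membership depends only on the first letter different from $u$, so $(u,v)$ is a detour pair. If $\gamma$ is a letter satisfying $\psi$, then $u\gamma^\omega\in L$ and $v\gamma^\omega\notin L$.

Hence the one-trace UNTIL is not definable on finite machines. Neither is the all-traces UNTIL, which has "at least once" as a special case.

**Example 1.7.** Let $A=\{\mathit{put},\mathit{get},\mathit{skip}\}$, and let $L$ consist of the sequences that make an initially empty buffer of capacity $K$ overflow or underflow. The labels do not show the filling level.

A word acts on $\{0,\dots,K\}$ as a partial translation, and two words are equivalent iff they act alike. In a detour pair both words act as partial identities, and $v$ is a restriction of $u$. Replacing $u$ by $v$ cannot remove an error, so $L$ is tolerant. It is also open.

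Thus, for each $K$, the absence of buffer errors is definable on all machines, although a single UNTIL is not definable even on finite ones.

## 2. Definable Trace Properties

Throughout this section $L$ is tolerant. Unless a class of machines is named, "definable" means definable by an $\mathrm{SL}$ formula that is correct on all machines.

For a $\preceq$-upward closed set $W\subseteq A^+$, let $\mathrm{Path}_W(x,n,y)$ say that some path of $n$ steps from $x$ to $y$ has its label in $W$. Our main task is to show that this relation is definable.

### 2.1. The Window Graph

Lemma 1.4 applies only between equal idempotents. We therefore first insert idempotents along all paths, using the device from the proof of the delay theorem [Str85, Til87].

Put $k=|T|+1$. A *window* $p$ is a sequence of $kd$ states, each a successor of the previous one. Cut their $kd$ letters into $k$ words of length $d$, with classes $t_1,\dots,t_k\in T$. Two of the products $t_1\cdots t_i$ coincide, say for $i<j$. The idempotent power $e$ of $t_{i+1}\cdots t_j$ then satisfies
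$$t_1\cdots t_i\,e=t_1\cdots t_i .$$
Let $c(p)<k$ be the least $i\geq1$ for which some idempotent $e\in T$ satisfies this equation. Let $e(p)$ be the first such idempotent in a fixed enumeration. Put
$$\mathrm{hd}(p)=t_1\cdots t_{c(p)},\qquad \mathrm{tl}(p)=t_{c(p)+1}\cdots t_k .$$

The *window graph* $G$ has as vertices the pairs $(j,p)$ of a *level* $j\in\mathbb N$ and a window $p$. It has an edge from $(j,p)$ to $(j+1,p')$ if the last $(k-1)d$ states of $p$ are the first $(k-1)d$ states of $p'$.

In that case $p$ and $p'$ together cover classes $t_1,\dots,t_{k+1}$. Right multiplication by $e(p')$ fixes $t_2\cdots t_{c(p')+1}$, and hence fixes $t_1\cdots t_{c(p')+1}$. Therefore $c(p)\le c(p')+1$. We give the edge the *weight*
$$e(p)\;t_{c(p)+1}\cdots t_{c(p')+1}\;e(p')\ \in\ e(p)\,T\,e(p'),$$
where the middle product may be empty. The weight of a path is the product of its edge weights. The empty path at $(j,p)$ has weight $e(p)$.

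**Lemma 2.1.** *The paths of $G$ from $(0,p)$ to $(r,p')$ correspond to the sequences of $(k+r)d$ consecutive states that begin with $p$ and end with $p'$. If the path has weight $t$, the letters of these states form a word of class $\mathrm{hd}(p)\,t\,\mathrm{tl}(p')$. The vertices, the idempotents $e(p)$, the edges with their weights, and the reachability relation $\trianglelefteq$ of $G$ are definable.*

*Proof.* The correspondence holds because consecutive windows overlap. Let the windows be $p_0,\dots,p_r$, covering $t_1,\dots,t_{k+r}$. The product $t_1\cdots t_{j+c(p_j)}$ ends with $\mathrm{hd}(p_j)$, so it absorbs $e(p_j)$ on the right. By induction on $j$, it therefore equals $\mathrm{hd}(p_0)$ times the weight of the first $j$ edges. Take $j=r$ and multiply by $\mathrm{tl}(p_r)$.

A vertex is given by one counter and $kd$ state variables, and idempotents and edge weights depend on boundedly many letters. For $r<k$, we have $(j,p)\trianglelefteq(j+r,p')$ iff the last $(k-r)d$ states of $p$ are the first ones of $p'$. For $r\ge k$, it holds iff the last state of $p$ reaches the first state of $p'$ in exactly $(r-k)d+1$ steps. ∎

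### 2.2. Evaluating All Paths at Once

To treat all paths between two vertices together we use downward closed sets of weights, as in Polák's syntactic semiring [Pol01].

For idempotents $e,f\in T$, an *arrow* with source $e$ and target $f$ is a non-empty downward closed subset of $eTf$. Source and target are part of the arrow. The composite $XY$ of $X:e\to f$ and $Y:f\to g$ is the downward closure in $eTg$ of the set of products.

The arrows form a finite category, whose identity $1_e$ is the downward closure of $e$ in $eTe$. Composition distributes over unions and so preserves inclusion. Applying Lemma 1.4 to any element of an arrow $Z:e\to e$ gives
$$1_e\subseteq Z^n\qquad\text{for all } n\ge|T|.\tag{1}$$

Inclusions between arrows always presuppose equal sources and equal targets. Write $X\sqsubseteq Y$ if $UXV\subseteq Y$ for some arrows $U,V$. This is a preorder, and we call its equivalence classes *strata*.

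The next lemma says that, within a stratum, an arrow is determined by how it begins and how it ends.

**Lemma 2.2.** *Let $P,Q,X,X'$ lie in one stratum. Suppose that*
$$PU\subseteq X,\qquad VQ\subseteq X,\qquad PU'\subseteq X',\qquad V'Q\subseteq X'$$
*for some arrows $U,V,U',V'$. Then $X=X'$.*

*Proof.* Both $X$ and $X'$ have the source of $P$ and the target of $Q$. Put $n=|T|$.

As $X\sqsubseteq P$, there are $B,C$ with $BXC\subseteq P$. Then $BX(CU)\subseteq X$, and each of $B$ and $CU$ has equal source and target. Iteration gives $B^nX(CU)^n\subseteq X$. By (1),
$$X(CU)^nC\ \subseteq\ B^{n+1}X(CU)^nC\ \subseteq\ BXC\ \subseteq\ P.$$
Hence $XZ\subseteq X'$ for $Z=(CU)^nCU'$.

The mirror image of this argument, applied to $X'\sqsubseteq Q$, gives $Z'$ with $Z'X'\subseteq X$. Each of $Z$ and $Z'$ has equal source and target, and $Z'XZ\subseteq X$. Using (1) again,
$$X\ \subseteq\ (Z')^nXZ^{n+1}\ \subseteq\ XZ\ \subseteq\ X'.$$
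The reverse inclusion follows by symmetry. ∎

For vertices $a=(j,p)$ and $b=(j',p')$ with $a\trianglelefteq b$, let $\Gamma(a,b):e(p)\to e(p')$ be the downward closure of the set of weights of the paths from $a$ to $b$. For an edge from $b'$ to $b$, let $\ell(b',b)$ be the downward closure of its weight. Then
$$\Gamma(a,a)=1_{e(p)},\qquad \Gamma(a,b)=\bigcup_{a\trianglelefteq b',\ b'\to b}\Gamma(a,b')\,\ell(b',b)\quad\text{for } a\neq b.\tag{2}$$
There is a symmetric recursion on the first edge.

Write $[a,b]$ for the set of vertices $c$ with $a\trianglelefteq c\trianglelefteq b$. For such $c$ we have
$$\Gamma(a,c)\,\Gamma(c,b)\subseteq\Gamma(a,b),\tag{3}$$
so both factors are $\sqsubseteq\Gamma(a,b)$. On a single word, (3) would be an equality. Lemma 2.2 lets Schützenberger's induction [Sch65] go through with only the inclusion.

**Lemma 2.3.** *For every arrow $X$, the relation "$a\trianglelefteq b$ and $\Gamma(a,b)=X$" is definable.*

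*Proof.* Enumerate the strata so that the union of each initial segment is $\sqsubseteq$-downward closed. Let $J$ be a stratum and $D$ the union of the earlier ones. Assume the claim for all arrows in $D$. Call a pair $a\trianglelefteq b$ *small* if $\Gamma(a,b)\in D$, and *large* otherwise. Both notions are definable.

*Minimal pairs.* Call a large pair $(a,c)$ *right-minimal* if $(a,c')$ is small for every edge $c'\to c$ with $a\trianglelefteq c'$. On such pairs $\Gamma$ is definable by (2). Indeed, there are finitely many arrows, and whether a given one occurs as a term of the union is an existential statement about small pairs. *Left-minimal* pairs are defined symmetrically, and $\Gamma$ is definable on them too.

*A guess.* For $X\in D$, let $\mathrm{Guess}_X(a,b)$ be the formula for $\Gamma(a,b)=X$. For $X\in J$, let it say that $(a,b)$ is large and that there are $c,c'\in[a,b]$ such that:

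- $(a,c)$ is right-minimal and $(c',b)$ is left-minimal;
- $P=\Gamma(a,c)$ and $Q=\Gamma(c',b)$ lie in $J$;
- $PU\subseteq X$ and $VQ\subseteq X$ for some arrows $U,V$.

We claim that if $\Gamma(a,b)\in D\cup J$, then $\Gamma(a,b)$ is the unique $X\in D\cup J$ for which $\mathrm{Guess}_X(a,b)$ holds. This is clear for small pairs, so let $\Gamma(a,b)\in J$.

Choose $c\in[a,b]$ of least level with $(a,c)$ large, and $c'\in[a,b]$ of greatest level with $(c',b)$ large. These pairs are right-minimal and left-minimal, respectively. Their values are $\sqsubseteq\Gamma(a,b)$ and outside $D$, so they lie in $J$. By (3), the guess holds for $X=\Gamma(a,b)$.

Now suppose that it holds for some $X\in J$, with values $P$ and $Q$. By (3), $\Gamma(a,b)$ satisfies the third condition with the same $P$ and $Q$. Lemma 2.2 gives $X=\Gamma(a,b)$, which proves the claim.

*Checking the guess.* For $X\in J$, consider the following definable statement about $a\trianglelefteq b$:

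> For every $c\in[a,b]$ there is exactly one $Y\in D\cup J$ with $\mathrm{Guess}_Y(a,c)$. The resulting function of $c$ satisfies the recursion (2) on $[a,b]$, and its value at $b$ is $X$.

If $\Gamma(a,b)=X$, then $\Gamma(a,c)\in D\cup J$ for all $c\in[a,b]$ by (3), and the statement follows from the claim. Conversely, induction on levels shows that $\Gamma(a,\cdot)$ is the only solution of (2) on $[a,b]$. So the statement implies $\Gamma(a,b)=X$. ∎

**Lemma 2.4.** *$\mathrm{Path}_W$ is definable for every upward closed $W\subseteq A^+$.*

*Proof.* Paths with fewer than $kd$ steps can be written out. Otherwise let $n=(k+r)d+\rho$ with $0\le\rho<d$.

A path of $n$ steps from $x$ to $y$ consists of a path in $G$ from some $(0,p)$ to some $(r,p')$, where $p$ begins with $x$, followed by $\rho+1$ further states ending in $y$. Let $w$ be the word formed by the letters of the first $\rho$ of these states. By Lemma 2.1 the label of the whole path has class
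$$\mathrm{hd}(p)\,t\,\mathrm{tl}(p')\,[w],$$
where $t$ is the weight of the path in $G$. The last factor is omitted if $\rho=0$.

As $W$ is upward closed, this class lies in $W$ for some weight $t$ iff it does so for some $t\in\Gamma((0,p),(r,p'))$. It remains to quantify over $r$, the two windows and the further states, and to apply Lemma 2.3. ∎

### 2.3. From Paths to Traces

For $q\subseteq A^\omega$ put $q\cdot w=\{\xi:w\xi\in q\}$. The sets $L\cdot w$ are the *residuals* of $L$. They are the states of a finite deterministic automaton with initial state $L$. For every residual $q$,
$$u\preceq v\ \Rightarrow\ q\cdot u\subseteq q\cdot v.\tag{4}$$
Indeed, by (I) the difference contains no ultimately periodic word, so it is empty by (F2).

**Lemma 2.5.** *$\mathsf EL$ is definable on finite machines. If $L$ is open, it is definable on all machines.*

*Proof.* Consider the product of a finite machine with a Büchi automaton for $L$. If it has an accepting run, it has one in the shape of a lasso. So $x$ satisfies $\mathsf EL$ iff there are a path from $x$ to some $y$ with label $u\in A^+$ and a closed path at $y$ with label $v\in A^+$ such that $uv^\omega\in L$.

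If $u\preceq u'$ and $v\preceq v'$, then (I) and (II) give $u'(v')^\omega\in L$. Write ${\uparrow}u$ for the upward closure of $u$. Then $\mathsf EL$ is defined by the finite disjunction of the formulae
$$\exists y\,\exists m\,\exists n\,\big(\mathrm{Path}_{\uparrow u}(x,m,y)\wedge\mathrm{Path}_{\uparrow v}(y,n,y)\big)$$
over the pairs of classes with $uv^\omega\in L$.

If $L$ is open, then $L=WA^\omega$ for $W=\{w\in A^+:L\cdot w=A^\omega\}$. This set is upward closed by (4), so $\exists y\,\exists n\,\mathrm{Path}_W(x,n,y)$ defines $\mathsf EL$. ∎

**Lemma 2.6.** *If $L$ is $F_\sigma$, then $\mathsf EL$ is definable on finitely branching machines.*

*Proof.* We first show that the tolerant language $L$ is $G_\delta$. Take loops $C\subseteq C'$ as in (F3), with $C$ accepting. Let $\alpha$ lead to a state of $C$, and let $u$ and $v$ label closed walks at that state which visit exactly $C$ and $C'$, respectively.

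Passing to powers, we may assume that $[u],[v]\in T$ and that $[u]$ is idempotent. Lemma 1.4 gives $u\preceq(uvu)^{|T|}$. Since $\alpha u^\omega\in L$, also $\alpha(uvu)^\omega\in L$, and $C'$ is accepting.

By Staiger's theorem [Sta83, MS97], an $\omega$-regular language that is both $F_\sigma$ and $G_\delta$ is accepted by its automaton of residuals, with a suitable Muller condition. By (F3), all loops within one strongly connected component then have the same status. So a word belongs to a residual $q$ iff its run from $q$ eventually stays in an accepting component.

For residuals $q,q'$, let $R_{q,q'}$ be $\mathrm{Path}_W$ for $W=\{w\in A^+:q\cdot w\supseteq q'\}$, which is upward closed by (4). Put
$$\mathrm{Max}_{q,q'}=R_{q,q'}\wedge\bigwedge_{q''\supsetneq q'}\neg R_{q,q''}.$$
Then $\mathrm{Max}_{q,q'}(y,n,z)$ says that $q'$ is a maximal member of the set of residuals $q\cdot w$, where $w$ ranges over the labels of the $n$-step paths from $y$ to $z$. We claim that $\mathsf EL$ is defined by
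$$\bigvee_{C\text{ accepting}}\ \bigvee_{q\in C}\ \exists y\,\exists m\,\Big(R_{L,q}(x,m,y)\wedge\forall n\geq1\ \exists z\bigvee_{q'\in C}\mathrm{Max}_{q,q'}(y,n,z)\Big).$$

Suppose that the formula holds. Then there are arbitrarily long paths from $y$ whose runs from $q$ end in $C$, and hence stay in $C$. König's lemma gives a trace from $y$ whose run stays in $C$, so its label belongs to $q$. Prefixing the path supplied by $R_{L,q}$ gives a trace from $x$ with label in $L$.

Conversely, suppose that $x$ satisfies $\mathsf EL$. Among the accepted traces from $x$, choose $s_0s_1\cdots$ with final component $C$ so that none of them has a final component strictly beyond $C$. Let $q_0q_1\cdots$ be its run, and choose $m\geq1$ with $q_m\in C$. Put $y=s_m$ and $q=q_m$.

Given $n\geq1$, put $z=s_{m+n}$. Choose an $n$-step path from $y$ to $z$ whose label $w$ makes $q'=q\cdot w$ maximal subject to $q'\supseteq q_{m+n}$. Then $\mathrm{Max}_{q,q'}(y,n,z)$ holds.

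Substituting this path into the trace gives another accepted trace. Its final component is reachable from $q'$, and $q'$ is reachable from $C$. By the choice of $C$, that component is $C$, and so $q'\in C$. ∎

## 3. Lower Bounds and Classification

We now drop the assumption that $L$ is tolerant. Our machines are built from blocks. A *block spelling* $w\in A^+$ is a chain of $|w|$ fresh states carrying the letters of $w$. One block *leads to* another if there is a transition from the last state of the former to the first state of the latter.

### 3.1. Twisted Ladders

The construction hides a twist that can be moved freely along a layered graph. This idea comes from finite model theory [CFI92, Ete97], as does the use of bijections to handle counting [Hel96]. The point here is that the twist can be made invisible to all the relations $\xrightarrow{n}$ at once.

Let $(u,v)$ be a detour pair with $u\not\preceq v$, and fix a context in which (I) or (II) fails. Doubling $m$ if necessary, assume $v^{m+1}\approx v$ with $m\ge2$. For $c\in\mathbb Z_m=\{0,\dots,m-1\}$ put $w_c=v^cu^{m-c}$. All these words have the same length.

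For $N\ge2$ and $\delta\in\{0,1\}$, the machine $M_\delta$ has the following blocks.

- There is a *rung* $(i,j,j')$ spelling $w_{j'-j}$ for each *level* $1\le i\le N$ and all $j,j'\in\mathbb Z_m$, subject to $j=0$ if $i=1$ and $j'=\delta$ if $i=N$. It leads to all rungs of the form $(i+1,j',j'')$.
- A *start block* spells $\alpha u$ and leads to all rungs of level $1$. Its first state is $s_0$.
- An *end block* spells $u\beta$, and all rungs of level $N$ lead to it.
- In case (I), the end block leads to a block spelling $\gamma$, which leads to itself. In case (II), the end block leads to all rungs of level $1$.

**Lemma 3.1.** *The state $s_0$ satisfies $\mathsf EL$ in $M_0$ but not in $M_1$.*

*Proof.* A passage through the levels $1,\dots,N$ spells a product of copies of $u$ and $v$, in which the number of copies of $v$ is $\delta$ modulo $m$.

In $M_0$ we may always take the rungs $(i,0,0)$, so that each passage is equivalent to $u$. In $M_1$ every passage is equivalent to $v$. The additional copies of $u$ in the start and end blocks are absorbed. The claim follows from (F1) and the choice of the context. ∎

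**Lemma 3.2.** *If $N=2^h+1$, then $s_0$ satisfies the same $\mathrm{SL}^+$ formulae of depth at most $h$ in $M_0$ and in $M_1$.*

*Proof.* For $1\le c<N$ define a bijection $f_c$ from $M_0$ to $M_1$. It maps each rung $(i,j,j')$ with $i>c$, state by state, to $(i,j+1,j'+1)$, and it fixes all other states. It preserves letters. It also preserves and reflects all transitions except those from level $c$ to level $c+1$.

For states $s,s'$ outside level $c$ and every $n$, we claim that
$$s\xrightarrow{n}s'\text{ in }M_0\quad\text{iff}\quad f_c(s)\xrightarrow{n}f_c(s')\text{ in }M_1.\tag{5}$$
Whenever a path from $s$ to $s'$ meets level $c$, it traverses a whole rung $(c,j,j')$ and enters a rung $(c+1,j',j'')$. In the image of the path, replace the former by $(c,j,j'+1)$. This rung has the same length and the same predecessors, and it leads to $(c+1,j'+1,j''+1)$. We obtain a path of the same length in $M_1$. The converse is symmetric.

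We now prove the following by induction on the formula $\theta$. Let $\theta$ have depth at most $g$, and let $I\subseteq\{1,\dots,N-1\}$ be an interval of at least $2^g$ levels. Let $\bar s$ be a tuple of states, none on a level in $I$. Then, for all $c\in I$ and all counter values $\bar n$,
$$M_0\models\theta(\bar s,\bar n)\quad\text{iff}\quad M_1\models\theta(f_c(\bar s),\bar n).$$
Note that $f_c(\bar s)$ is the same for all $c\in I$.

Atomic formulae are covered by (5) and the fact that $f_c$ is a bijection preserving letters. Boolean connectives and quantifiers over counters are immediate.

Let $\theta$ apply an ordinary or counting quantifier over states to $\theta'$. Split $I$ into a lower part $I^-$ and an upper part $I^+$, each with at least $2^{g-1}$ levels, and take $c=\max I^-$. For every state $s$ we have
$$M_0\models\theta'(\bar s,s,\bar n)\quad\text{iff}\quad M_1\models\theta'(f_c(\bar s),f_c(s),\bar n).$$
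If $s$ is not on a level in $I^-$, this is the induction hypothesis for $I^-$. Otherwise it is the hypothesis for $I^+$, because $f_{c+1}$ agrees with $f_c$ on $\bar s$ and $s$. So $f_c$ is a bijection between the two sets of witnesses, which completes the induction.

Finally take $I=\{1,\dots,N-1\}$ and $\bar s=s_0$. ∎

### 3.2. Infinite Machines

A *tree* is a non-empty prefix-closed subset of $\mathbb N^*$. The set of trees with an infinite branch is not Borel in $2^{\mathbb N^*}$ [Kec95, §27.A].

**Lemma 3.3.** *If $L$ is not $F_\sigma$, then $\mathsf EL$ is not $\mathrm{SL}^+$-definable on countable machines with at most two successors per state. If $L$ is not open, then $\mathsf EL$ is not $\mathrm{SL}^+$-definable on countable machines.*

*Proof.* Fix a countable graph. Let its labelling depend on a tree $\tau$, each letter being determined by finitely many membership queries to $\tau$. For any formula and assignment, the trees that make the formula true form a Borel set. Indeed, atomic formulae give clopen sets, and all quantifiers amount to countable unions and intersections. It therefore suffices to arrange that a fixed state satisfies $\mathsf EL$ iff $\tau$ has an infinite branch.

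Suppose that $L$ is not $F_\sigma$. By (F3) some accepting loop contains a rejecting one. This yields non-empty words $\alpha,u,v$ such that, for $w_i\in\{u,v\}$, the word $\alpha w_1w_2\cdots$ lies in $L$ iff infinitely many $w_i$ equal $v$. Passing to powers, we may assume $|u|=|v|$.

Take blocks indexed by $\sigma\in\{0,1\}^*$, each leading to its two children. The root spells $\alpha$. Any other block spells $v$ if $\sigma=0^{n_1}1\cdots0^{n_j}1$ with $(n_1,\dots,n_j)\in\tau$, and $u$ otherwise. A trace from the root is accepted iff it codes an infinite branch of $\tau$.

Suppose that $L$ is not open. By (F2) some word $\alpha u^\omega\in L$ lies in the closure of $A^\omega\setminus L$. Replace $u$ by an idempotent power and then $\alpha$ by $\alpha u$, so that $\alpha u\approx\alpha$. Choose $\xi$ with $\alpha\xi\notin L$. By (F1), $\alpha u^n\xi\notin L$ for all $n$.

Take blocks indexed by $\sigma\in\mathbb N^*$, each leading to all its children. The root spells $\alpha$, and the other blocks in $\tau$ spell $u$. A block with exactly $j\geq1$ prefixes outside $\tau$ spells the $j$-th segment of length $|u|$ of $\xi$. A trace from the root has label $\alpha u^\omega$ if it stays in $\tau$, and some $\alpha u^n\xi$ otherwise. ∎

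### 3.3. The Main Theorems

**Theorem 3.4.** *Let $L$ be $\omega$-regular. In each of the logics $\mathrm{SL}$ and $\mathrm{SL}^+$, the property $\mathsf EL$ is definable*

1. *on finite machines iff $L$ is tolerant;*
2. *on finitely branching machines iff $L$ is tolerant and $F_\sigma$;*
3. *on all machines iff $L$ is tolerant and open.*

*All three conditions are decidable from an automaton for $L$.*

*Proof.* Lemmata 2.5 and 2.6 provide the $\mathrm{SL}$ formulae. Tolerance is necessary for $\mathrm{SL}^+$ by Lemmata 3.1 and 3.2, and the topological conditions are necessary by Lemma 3.3. Decidability follows from Lemma 1.4 and (F3). ∎

One might settle for formulae that depend on a bound on the number of states. Their depth is either bounded or essentially the same as without step counting.

**Theorem 3.5.** *Let $L$ be $\omega$-regular, and let $D_L(r)$ be the least depth of an $\mathrm{SL}^+$ formula defining $\mathsf EL$ on all machines with at most $r$ states. If $L$ is tolerant, then $D_L$ is bounded. Otherwise $|D_L(r)-\log_2r|$ is bounded, and depth $\log_2r+O(1)$ is attained using only letters and the one-step relation.*

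*Proof.* The tolerant case is Theorem 3.4. Otherwise, the machines of Lemma 3.2 have at most $C\cdot2^h$ states, for a constant $C$ depending only on $L$. With Lemma 3.1 this gives $D_L(r)>h$ whenever $C\cdot2^h\le r$.

For the upper bound, form the product with a Büchi automaton for $L$ with $b$ states. The existence of a path of between $1$ and $2^i$ steps in the product is expressible in depth $i$, by quantifying over a midpoint and recursing. Take $i=\lceil\log_2(br)\rceil$. One more quantifier expresses that a reachable accepting vertex lies on a cycle. ∎

TREBL also allows operators to be nested. We give $\square,\square^1,\lozenge,\lozenge^1$ their intended meanings at a state, namely those of the CTL operators $\mathsf{AG},\mathsf{EG},\mathsf{AF},\mathsf{EF}$.

A *scheme* is built from an atom $p$ by the constructors $X\theta$, $Y\theta$ and $X(q\Rightarrow Y\theta)$. Here $X\in\{\square,\square^1\}$, $Y\in\{\lozenge,\lozenge^1\}$, and each *guard* $q$ is a new atom. The schemes are the shapes of the TREBL formulae in which no data quantifier is applied to a temporal formula.

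A scheme is *reduced* if it contains neither $\square\square^1$ nor $\lozenge^1\lozenge$. These are equivalent to $\square$ and $\lozenge^1$, respectively, so every scheme can be reduced.

**Theorem 3.6.** *For a reduced scheme the following are equivalent:*

1. *it is $\mathrm{SL}$-definable on finitely branching machines;*
2. *it is $\mathrm{SL}^+$-definable on finite machines;*
3. *neither $\square^1$ nor $\lozenge$ is applied in it directly to $p$ or to an implication.*

The proof is in Appendix A. In particular, reachability $\lozenge p$, existence $\square\lozenge p$ and progress $\square(q\Rightarrow\lozenge p)$ are not definable on finite machines.

Persistence has two readings, and both occur in [SFR+26]. The nested formula $\lozenge\square p$ is definable on finitely branching machines. The weaker condition that $p$ fails only finitely often on every trace is definable on finite machines, but not on finitely branching ones (Example 1.5).

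## 4. Discussion and Conclusions

A state determines its traces, but a multi-step update set records only where a path ends. We have determined which $\omega$-regular properties a first-order formula can recover from this information. The error in Example 1.2 cannot be corrected by another formula of the same kind, even with stronger arithmetic, with counting, or for finite machines only. On the other hand, the method defines properties such as the absence of buffer errors, which are not among the shortcuts in [SFR+26].

These results concern the definitions of the operators. They make no claim about the derivation rules of TREBL, whose proofs in [SFR+26] argue about traces directly.

The lower bounds also indicate what a repair has to add. Suppose that the step predicate may be relativised to paths that stay within a formula $\varphi$. Then the one-trace UNTIL is immediate, and König's lemma gives $\square^1$ and $\lozenge$ on finitely branching machines. With unbounded choice, which Event-B permits, even this does not define $\square^1$. Quantifiers over finite paths preserve the Borel argument of Lemma 3.3, and the language "always $\varphi$" is not open.

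We leave two questions open. One is whether Theorem 3.6 extends to a decidable criterion for all of CTL or the modal $\mu$-calculus. The other is how the classification changes when formulae may use additional relations between states, such as a linear order.

## Appendix A. Nested Temporal Operators

*Proof of Theorem 3.6.* That (1) implies (2) is trivial.

**(3) implies (1).** Call a property *forward stable* if it passes from a state to all its successors, and *backward stable* if it passes to all its predecessors. Every formula $\square\theta$ is forward stable, and every formula $\lozenge^1\theta$ is backward stable. Both are definable whenever $\theta$ is.

Let $\theta$ be forward stable. Then $\square^1\theta$ is equivalent to $\theta$, and $\lozenge\theta$ is forward stable. On finitely branching machines, König's lemma shows that $\lozenge\theta$ is equivalent to
$$\exists n\,\forall y\,\big(x\xrightarrow{n}y\Rightarrow\theta(y)\big).$$

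Dually, let $\theta$ be backward stable. Then $\lozenge\theta$ is equivalent to $\theta$. The formula $\square^1\theta$ is backward stable, and on finitely branching machines it is equivalent to $\forall n\,\exists y\,(x\xrightarrow{n}y\wedge\theta(y))$.

By (3), each occurrence of $\square^1$ or $\lozenge$ is applied to a formula that begins with a temporal operator. By induction, every subformula is definable, and every subformula beginning with a temporal operator is stable in one of the two senses.

**(2) implies (3).** Suppose that the scheme is definable on finite machines and violates (3). Substituting truth values for atoms preserves definability.

If $\square^1$ or $\lozenge$ is applied directly to $p$, make all guards true. Otherwise $\square^1$ is applied to an implication $q\Rightarrow\theta$. In that case make $p$ false and all guards except $q$ true. Then $\theta$ is false everywhere, and the implication becomes $\neg q$.

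Each guard stands between an operator $X$ and an operator $Y$. Deleting a true guard therefore creates neither $\square\square^1$ nor $\lozenge^1\lozenge$. In both cases we obtain a definable formula
$$O_1\cdots O_j\,\chi,$$
where $\chi$ is a literal, the sequence of operators is reduced, and $O_j\in\{\square^1,\lozenge\}$. Negation exchanges $\square$ with $\lozenge^1$ and $\square^1$ with $\lozenge$, and it preserves being reduced. So we may assume $O_j=\square^1$.

Take the ladders of Section 3.1 for the language "always $\chi$". We use case (II) with $\alpha$ and $\beta$ empty, with $u$ the letter satisfying $\chi$ and $v$ the letter satisfying $\neg\chi$.

In $M_1$, every trace from every state makes a complete passage and so meets $\neg\chi$. Thus $\square^1\chi$ is false everywhere, and so is the whole formula.

In $M_0$, the formula $\square^1\chi$ holds in $s_0$ and in the end block, which every trace visits. Hence $\lozenge\square^1\chi$ and $\lozenge^1\square^1\chi$ hold everywhere. Note that $\square^1\square^1$ is equivalent to $\square^1$. If all $O_i$ equal $\square^1$, the formula therefore holds in $s_0$. Otherwise the last operator different from $\square^1$ is $\lozenge$ or $\lozenge^1$, because the sequence is reduced, and the formula holds everywhere.

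So for every $N\geq2$ the formula distinguishes $s_0$ in $M_0$ from $s_0$ in $M_1$. This contradicts Lemma 3.2. ∎
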